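\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\CU}{\mathrm{CU}}
\newcommand{\CMSCU}{\texttt{CMS-CU}}
\newcommand{\LB}{\texttt{CU-LB}}
\newcommand{\UB}{\texttt{CU-UB}}

\title{Count-Min Sketch with Conservative Updates:\\ Sharp Gap Caps and Error Bounds at a Cost Independent of the Sketch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count-Min Sketch with Conservative Updates (\CMSCU) approximates item counts using $m$ counters, $d$ of which are assigned to each item. For a stream of $T$ distinct items, Ben Mazziane and Marfoq bounded its average error from both sides by capping the gap between the largest and smallest counters at $g$. Their bounds use Markov chains with $\binom{m+g-d}{g}$ states, and they asked which $g$ gives a prescribed accuracy. We answer this question and remove the dependence of the cost on $m$ and $T$.
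\begin{enumerate}
\item For all $2\le d<m$, the two bounds approach each other exponentially fast in $g$, uniformly in $T$. The average error converges almost surely to a constant.
\item We give new deterministic bounds that differ by at most $\varepsilon/m$ and cost $\exp(\mathcal O(\ln^2(d/\varepsilon)))$ operations for every $m$ and $T$. They rest on a fluid approximation that we prove for all stream lengths.
\item For fixed $d$ and long streams, we find the sharp cap for each capped bound as $m\to\infty$. It is $\gamma_d\ln m$ for the lower bound, with $\gamma_d$ determined by the fluid model, and $\log_d\ln m$ for the upper bound. Hence the capped bounds need $m^{\Omega(\ln m)}$ states even to agree within a constant factor.
\end{enumerate}
\end{abstract}

\section{Introduction}

Many streams contain too many different items to give each one its own counter. Count-Min Sketch~\cite{CM} lets items share counters: an item is hashed to $d$ out of $m$ counters, all of them are increased when it arrives, and their minimum serves as its estimated count. With conservative updates~\cite{EV,SBF}, an arrival increases only those of its counters that attain this minimum. The resulting structure, \CMSCU, never underestimates a count and is never less accurate than the original sketch. It is harder to analyze, because whether a counter moves depends on the other counters selected with it.

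\subsection{Previous results}

Bianchi et al.~\cite{BDLS} studied the model in which every arrival selects a fresh uniform set of $d$ counters. Their experiments indicate that this model maximizes the error, and they described it by a fluid approximation, which they tested by simulation.

Ben Mazziane and Marfoq~\cite{BM} analyzed the same model rigorously. For $d=m-1$ they showed that the average error tends to $1/2$. Their main theorem places the expected average error, for any $m$ and $d$, between two computable numbers $\ell_g(T)$ and $U_g(T)$. These improve with $g$ and coincide when $g\ge T$. The theorem gives no estimate of $U_g(T)-\ell_g(T)$ for smaller $g$, and does not say whether the bounds meet when $T=\infty$. The choice of $g$ is left open in~\cite[Sec.~7]{BM}. It matters because each unit of $g$ multiplies the cost by about $m/g$.

\subsection{Contributions}

We strengthen that theorem in three ways. Theorem~\ref{th:conv} shows that $g=\mathcal O(\ln(m/\varepsilon))$ gives accuracy $\varepsilon/m$ for all $d$ and $T$. The scale $1/m$ is the natural one, since the long-run average error lies between $1/m$ and $d/m$. The theorem also replaces the limiting interval of~\cite{BM} by a single almost sure limit, with a finite-time deviation bound.

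Theorem~\ref{th:fluid} bounds the error of the fluid approximation uniformly in $T$. It yields lower and upper bounds of accuracy $\varepsilon/m$ whose cost depends only on $d$ and $\varepsilon$.

Theorem~\ref{th:cap} determines how large $g$ has to be. It gives the exact limit of the relative loss of $\ell_g$ on the scale $g\asymp\ln m$, and shows that $U_g$ is accurate much earlier. For fixed $d$ and $\varepsilon$, the cost of certifying the long-run error thus falls from $m^{\Theta(\ln m)}$ with the capped chains to a constant number of arithmetic operations.

Section~\ref{sec:not} fixes the model and Section~\ref{sec:rel} reviews related work. Sections~\ref{sec:conv}, \ref{sec:fluid} and~\ref{sec:cap} present the three theorems, and Section~\ref{sec:end} concludes. Complete proofs are in the appendices.

\section{Notation and Problem Formulation}\label{sec:not}

Throughout, $2\le d<m$ and $p=d/m$. For $y\in\mathbb Z^m$, let $y_{\min}$ and $y_{\max}$ be its extreme entries. Their difference is the \emph{gap} of $y$. For a set $h$ of $d$ counters, the conservative update is
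\[
\CU(y,h)_c=\begin{cases}\max\{y_c,\;1+\min_{u\in h}y_u\},&c\in h,\\ y_c,&c\notin h.\end{cases}
\]
The counters of \CMSCU{} are $Y(0)=0$ and $Y(t+1)=\CU(Y(t),h_{t+1})$. An item that is absent from the stream and is hashed to $h_*$ has \emph{estimation error} $e^*(T)=\min_{c\in h_*}Y_c(T)$. We call $e^*(T)/T$ the \emph{average error}. All our results use the following assumption of~\cite{BDLS,BM}, which describes distinct items under ideal hashing.

\begin{assumption}[Uniform counters selection]
The sets $h_*,h_1,h_2,\dots$ are independent and uniform among the $d$-subsets of $\{1,\dots,m\}$.
\end{assumption}

For an integer $g\ge1$, the processes \LB{} and \UB{} of~\cite{BM} start from $0$ and follow the same rule, except when the gap equals $g$ and all selected counters are maximal. At such a step, which we call a \emph{correction}, \LB{} cancels the update, while \UB{} performs it and also increments every minimal counter. Equivalently, their update maps are, coordinatewise,
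\begin{equation}\label{e:maps}
y\mapsto\min\{\CU(y,h),\,y_{\min}+g\}\qquad\text{and}\qquad y\mapsto\max\{\CU(y,h),\,\CU(y,h)_{\max}-g\}.
\end{equation}
These maps and $\CU$ are nondecreasing in $y$ and commute with adding a constant to all counters. In particular $Y^{\rm lb}(t)\le Y(t)\le Y^{\rm ub}(t)$. We write $X$ for any of the three processes and $G(t)$ for the gap of $X(t)$.

Let $\ell_g(T)$ and $U_g(T)$ be the expected average errors of \LB{} and \UB. The value $T=\infty$ denotes the limit in $T$. We use the following part of the main theorem of~\cite{BM}.

\begin{theorem}[{\cite[Thm.~6.1]{BM}}]\label{th:BM}
We have $\ell_g(T)\le\E[e^*(T)]/T\le U_g(T)$, with $\ell_g(T)$ nondecreasing and $U_g(T)$ nonincreasing in $g$. For finite $T$, both can be computed in $\mathcal O\big((T+g)m\binom{m+g-d}{g}\big)$ operations.
\end{theorem}

Costs count arithmetic operations. Implied constants are absolute, except in statements about fixed $d$.

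\section{Related Work}\label{sec:rel}

Other analyses of \CMSCU{} assume independent requests from a fixed catalog. Einziger and Friedman~\cite{EF} model the sketch by layers of Bloom filters. Ben Mazziane, Alouf and Neglia~\cite{BAN} bound the error of an item in terms of the request probabilities. Fusy and Kucherov~\cite{FK} relate the error under uniform requests to the peelability of the hash hypergraph. These works do not determine the error for a stream of distinct items.

The fluid model of Section~\ref{sec:fluid} is due to Bianchi et al.~\cite{BDLS}. Classical limit theorems~\cite{Kurtz} justify such models while $T/m$ stays bounded, which does not give the long-run error. Long-time and large-system limits have been interchanged for other systems of particles that jump forward, by Stolyar~\cite{Sto} and by Baryshnikov and Stolyar~\cite{BS}. Those models do not have the simultaneous increments of tied counters that occur here.

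We adapt several known techniques. Exponential potentials are a standard way to bound gaps in balanced allocations~\cite{PTW,TW}, also when the number of balls per round varies~\cite{LSS}. Our potential uses minima of pairs of counters to deal with ties. Subadditivity for monotone, translation-equivariant recursions is classical; see~\cite{BF}. Trapping a front between perturbed solutions goes back to Fife and McLeod~\cite{FM}. The analysis of \UB{} uses the layered induction of Azar et al.~\cite{ABKU}.

\section{Convergence of the Bounds}\label{sec:conv}

Our first theorem shows that the bounds of Theorem~\ref{th:BM} always meet, at a rate that does not depend on the stream length.

\begin{theorem}\label{th:conv}
For all $2\le d<m$ there is $\rho=\rho(m,d)\in[1/m,d/m]$ such that the following properties hold.
\begin{enumerate}
\item For all $g\ge1$ and $1\le T\le\infty$, $\;U_g(T)-\ell_g(T)\le30\,m^{11}(8/9)^g$.
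\item Almost surely, $e^*(T)/T\to\rho$ and $Y_c(T)/T\to\rho$ for every $c$. Both $\ell_g(\infty)$ and $U_g(\infty)$ tend to $\rho$ as $g\to\infty$.
\item For all $T\ge1$ and $u>0$,
\[
|\E[e^*(T)]-\rho T|\le115\ln m,\qquad \Pr\big(|e^*(T)-\rho T|\ge115\ln m+u\big)\le2e^{-2u^2/T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch proof]
A correction changes every later counter value by at most one, and it can only happen when the gap equals $g$. The next lemma shows that this is rare.

\begin{lemma}\label{lem:gap}
For each of the three processes and all $t$, $\;\E[(9/8)^{G(t)}]\le15\,m^{11}$. In particular, $\E[G(t)]\le115\ln m$.
\end{lemma}

The smallest counter is superadditive in time and the largest is subadditive. Since they stay close, they have the same speed.

\begin{lemma}\label{lem:speed}
For each of the three processes there is a constant $\rho^X$ such that $X_c(T)/T\to\rho^X$ almost surely for all $c$, and $\E[X_{\min}(T)]\le\rho^XT\le\E[X_{\max}(T)]$ for all $T$.
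\end{lemma}

The three speeds are $\ell_g(\infty)$, $\rho$ and $U_g(\infty)$. Appendix~\ref{app:conv} contains the full proof.
\end{proof}

\section{Fluid Bounds}\label{sec:fluid}

Theorems~\ref{th:BM} and~\ref{th:conv} give accuracy $\varepsilon/m$ at cost $m^{\mathcal O(\ln(m/\varepsilon))}$. To do better, we measure time by $s=pt$ and approximate the fraction of counters with value at least $k$ by a function $x_k(s)$. Set $x_k\equiv1$ for $k\le0$, and for $k\ge1$ let
\begin{equation}\label{e:ode}
x_k'=H(x_{k-1},x_k),\quad x_k(0)=0,\qquad\text{where } H(a,b)=a^{d-1}(a-b).
\end{equation}
The predicted error is $F(s)=\sum_{k\ge1}x_k(s)^d$, which does not involve $m$. Put $\eta_m=d^5(\ln m)^{5/2}/\sqrt m$.

\begin{theorem}\label{th:fluid}
For all $2\le d<m$, the following properties hold.
\begin{enumerate}
\item Uniformly in $T\ge0$, $\;|\E[e^*(T)]-F(pT)|=\mathcal O\big(\eta_m(1+pT)\big)$.
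\item The limit $v_d=\lim_{s\to\infty}F(s)/s$ exists and lies in $[1/d,5/6]$, and $\rho(m,d)=p\,(v_d+\mathcal O(\eta_m))$.
\item Given $\varepsilon\in(0,1/2]$ and $1\le T\le\infty$, one can deterministically compute an interval of length at most $\varepsilon/m$ that contains $\E[e^*(T)]/T$, using $\exp(\mathcal O(\ln^2(d/\varepsilon)))$ operations. There is an absolute constant $C$ such that $(d/\varepsilon)^{\mathcal O(1)}$ operations suffice when $m\ge(d/\varepsilon)^C$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch proof]
The solution of~\eqref{e:ode} satisfies $x_k\le x_{k-1}^d$, so it forms a steep front. The front is slower than the counters far behind it and faster than those far ahead. Deviations in either tail are therefore carried toward the front, where a small change of time scale absorbs them. This keeps the empirical fractions between a slowed and an accelerated copy of~\eqref{e:ode} for $m^3$ steps. Theorem~\ref{th:conv} covers longer streams. The algorithm integrates~\eqref{e:ode} when $m$ is large in terms of $d/\varepsilon$, and uses the capped chains otherwise. Appendices~\ref{app:lem} and~\ref{app:fluid} contain the full proof.
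\end{proof}

\section{Choice of the Cap}\label{sec:cap}

We now fix $d$ and find the cap that each bound needs. Let
\[
\psi(\gamma)=\gamma\,(1-e^{-1/\gamma}),\qquad\psi(0)=0,\quad\psi(\infty)=1.
\]
This function is continuous and strictly increasing, so there is a unique $\gamma_d\in(0,\infty)$ with $\psi(\gamma_d)=v_d$.

\begin{theorem}\label{th:cap}
Fix $d\ge2$, let $m\to\infty$, and let $g=g(m)\ge1$.
\begin{enumerate}
\item If $g/\ln m\to\gamma\in[0,\infty]$, then $\ell_g(\infty)/\rho\to\min\{1,\psi(\gamma)/v_d\}$.
\item If $g-\log_d\ln m\to+\infty$, then $U_g(\infty)/\rho\to1$. If $g-\log_d\ln m\to-\infty$, then $U_g(\infty)/\rho\to\infty$.
\item We have $U_g(\infty)/\ell_g(\infty)\to1$ if and only if $\liminf g/\ln m\ge\gamma_d$. If this ratio stays bounded, then $\binom{m+g-d}{g}=m^{\Omega(\ln m)}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch proof]
In \LB{} the front has to wait for the slowest counter. A counter far behind is incremented almost every time it is selected, so it moves like a Poisson process of rate one. The largest speed at which $m$ such processes can all stay within distance $\gamma\ln m$ of the front is $\psi(\gamma)$. In \UB{} the largest counter pulls the others along. It leads the front by at most $\log_d\ln m+\mathcal O(1)$, and beyond that cap the corrections only affect the rear tail. Appendix~\ref{app:cap} contains the full proof.
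\end{proof}

\section{Conclusion}\label{sec:end}

The capped bounds converge exponentially in $g$. For fixed $d$, the lower bound needs a logarithmic cap and the upper bound a doubly logarithmic one. Combining them with the fluid model certifies the error at a cost independent of the number of counters and of the stream length.

We have not optimized constants, and for small sketches it remains preferable to evaluate $\ell_g$ and $U_g$ and read off their difference. We do not know whether the rate $\eta_m$ can be improved to order $1/m$, or whether a deterministic cost polynomial in $d/\varepsilon$ is possible for all $m$. The conjecture of~\cite{BM} that distinct items form the worst stream is not addressed here.

\appendix

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}

In all three processes, each counter grows by $0$ or $1$ per step. At least $d$ counters are maximal at all times, because a new maximum is reached by $d$ counters together.

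\begin{lemma}\label{lem:pairs}
Let $S=\{c:y_c\ge j\}$ have size $\nu\ge d$. Under $y\mapsto\CU(y,h)$ with $h$ uniform, the expected number of pairs $\{a,b\}\subset S$ for which $\min(y_a,y_b)$ increases is at most $\frac34\binom\nu2\binom{\nu}{d-1}/\binom md$.
\end{lemma}

\begin{proof}
We count, for each pair, the sets $h$ that raise its minimum. Put $K=\binom{\nu-1}{d-1}/(\nu-1)$. If $y_a=y_b$, we need $\{a,b\}\subset h\subset S$, which leaves at most $\binom{\nu-2}{d-2}=(d-1)K$ sets. If $y_a<y_b$, let $t_a\le\nu-1$ be the number of counters $c\ne a$ with $y_c\ge y_a$. Then there are $\binom{t_a}{d-1}\le t_aK$ sets.

The sum of $t_a-1$ over pairs with $y_a<y_b$ counts the ordered triples $(a,b,c)$ of distinct elements of $S$ with $y_a<y_b$ and $y_a\le y_c$. At most one cyclic rotation of a triple has this property, so the sum is at most $\nu(\nu-1)(\nu-2)/3$. The total count is therefore at most
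\[
K\binom\nu2\Big(\frac{2(\nu-2)}3+d-1\Big)=\binom\nu2\binom\nu{d-1}\frac{(2\nu+3d-7)(3\nu-3d+3)}{9\nu(\nu-1)}.
\]
The last numerator is at most $(5\nu-4)^2/4$, which is at most $27\nu(\nu-1)/4$ for $\nu\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\beta=9/8$. For a reachable state $y$ with gap $G$, define
\[
A=\sum_{\{a,b\}}\beta^{\min(y_a,y_b)},\qquad B=\sum_c\beta^{-y_c},\qquad\Phi=AB,
\]
where the first sum is over pairs of distinct counters. Since two counters are maximal, $A\ge\beta^{y_{\max}}$ and $\beta^G\le\Phi\le m^3\beta^G$. With primes denoting values after one step from $y$, we claim that
\begin{equation}\label{e:drift}
\E[\Phi']\le\Phi\Big(1-\frac1{30m^2}+\frac{m^2}8\beta^{-G/2}\Big).
\end{equation}
For $G=0$ this follows from $\Phi'\le\beta\Phi$. Let $G\ge1$. Call a counter \emph{high} if its value is at least $(y_{\min}+y_{\max})/2$, and \emph{low} otherwise. Let $n<m$ be the number of high counters, and put $\alpha=\binom n{d-1}/\binom md\le1$. A correction never adds an increment to a high counter and never removes one from a low counter.

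Write $\E[B']=(1-\pi/9)B$, where $\pi$ is the average increment probability under the weights $\beta^{-y_c}/B$. A minimal counter has weight at least $1/m$ and is incremented whenever it is selected. A low counter is incremented whenever it is selected with $d-1$ high ones, which has probability $\alpha$. The high counters have total weight at most $m\beta^{-G/2}$. Hence
\[
\pi\ge2/m^2\qquad\text{and}\qquad\pi\ge\alpha-m\beta^{-G/2}.
\]

On pairs of high counters, the function $\beta^{\min(y_a,y_b)}$ is a nonnegative combination of the indicators of $\{a,b\}\subset\{c:y_c\ge j\}$, over level sets of sizes between $d$ and $n$. Lemma~\ref{lem:pairs} applies to each of these sets. The other pairs contribute at most $\frac{m^2}2\beta^{-G/2}A$ to $A$. Thus
\[
\E[A'-A]\le\frac A8\Big(\frac34\alpha+\frac{m^2}2\beta^{-G/2}\Big).
\]
Since $(A'-A)(B'-B)\le0$, we obtain
\[
\frac{\E[\Phi']}{\Phi}\le1-\Big(\frac19-\frac3{32}\Big)\pi+\Big(\frac{3m}{32}+\frac{m^2}{16}\Big)\beta^{-G/2},
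\]
which implies~\eqref{e:drift}.

Now $\Phi\beta^{-G/2}\le m^{3/2}\sqrt\Phi$. By Jensen's inequality, $\phi_t=\E[\Phi(X(t))]$ satisfies
\[
\phi_{t+1}\le\Big(1-\frac1{30m^2}\Big)\phi_t+\frac{m^{7/2}}8\sqrt{\phi_t}.
\]
The right side is increasing in $\phi_t$ and has the fixed point $(30/8)^2m^{11}\ge\phi_0$. So $\phi_t\le15m^{11}$ for all $t$. Finally, $\E[G(t)]\le\ln(15m^{11})/\ln\beta\le115\ln m$, as $m\ge3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
Let $\tilde X$ be the process started from $0$ and driven by $h_{t+1},h_{t+2},\dots$. By the properties of~\eqref{e:maps},
\[
X_{\min}(t)+\tilde X(T)\le X(t+T)\le X_{\max}(t)+\tilde X(T).
\]
The strong law of large numbers over blocks of length $T$ gives, almost surely and for every $T$,
\[
\frac{\E[X_{\min}(T)]}T\le\liminf_t\frac{X_{\min}(t)}t\le\limsup_t\frac{X_{\max}(t)}t\le\frac{\E[X_{\max}(T)]}T.
\]
The outer terms are deterministic and differ by at most $115\ln m/T$. The lemma follows.
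\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
The map $\CU(\cdot,h)$ is nonexpansive in the maximum norm, because it is monotone and commutes with constants. Hence $\|X(T)-Y(T)\|_\infty$ is at most the number of corrections of $X$ up to time $T$. By Lemma~\ref{lem:gap}, each step is a correction with probability at most $15m^{11}(8/9)^g$. This proves Property~1.

Property~2 follows from Property~1 and Lemma~\ref{lem:speed}, with $\rho=\rho^Y$. Each step increments between $1$ and $d$ counters, so $\rho\in[1/m,d/m]$.

Both $\E[e^*(T)]$ and $\rho T$ lie between $\E[Y_{\min}(T)]$ and $\E[Y_{\max}(T)]$, which differ by at most $115\ln m$. Changing one set $h_t$ changes $Y(T)$ by at most $1$ in the maximum norm. McDiarmid's inequality for the upper tail of $Y_{\max}(T)$ and the lower tail of $Y_{\min}(T)$ completes Property~3.
\end{proof}

\section{Useful Lemmas}\label{app:lem}

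\paragraph{The fluid front.} We locate the front of~\eqref{e:ode} by $f(s)=\frac12+\frac12\sum_{k\ge1}(x_k(s)+x_k(s)^2)$.

\begin{lemma}\label{lem:front}
At all times $s\ge0$:
\begin{enumerate}
\item[(i)] $0\le x_k\le x_{k-1}^d\le1$ for all $k$;
\item[(ii)] $\frac1{2d}\le f'\le\frac56$, $\;0\le F'\le1$, and $|F-f|\le\frac32$;
\item[(iii)] $x_k\le4\cdot2^{f-k}$ and $1-x_k\le4\cdot2^{k-f}$ for all $k$;
\item[(iv)] for $k\ge1$, $x_k\le\frac18$ implies $k>f$, and $x_k\ge\frac78$ implies $k<f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction, starting from $x_1=1-e^{-s}$. Let $k\ge2$ and $a=x_{k-1}$. The equation for $x_k$ is linear with a nonnegative source, so $x_k\ge0$. By induction $x_{k-2}\ge a^{1/d}$, so $a'\ge H(a^{1/d},a)=a(1-a^{(d-1)/d})$. As $d(1-u)\ge1-u^d$ on $[0,1]$, we get $(a^d)'\ge a^d(1-a^{d-1})=H(a,a^d)$. Hence $(a^d-x_k)'\ge-a^{d-1}(a^d-x_k)$, and $x_k\le a^d$.

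(ii) By (i) the series can be differentiated termwise. For $0\le b\le a\le1$,
\[
\frac{a^d-b^d}{2d}\le\Big(\frac12+b\Big)H(a,b)\le\frac{a-b}2+\frac{a^3-b^3}3,\qquad 0\le db^{d-1}H(a,b)\le a^d-b^d.
\]
Summing over $(a,b)=(x_{k-1},x_k)$ bounds $f'$ and $F'$. Summing $x_{k+1}\le x_k^d\le(x_k+x_k^2)/2\le x_k$ bounds $F-f$.

(iii) and (iv) By (i), for $j\ge0$ we have $1-x_{k-j}\le2^{-j}\ln(1/x_k)$, and $x_{k+j}\le2^{-j}x_k$ if $x_k\le\frac12$. Consequently
\[
f\ge k+\tfrac12-3\ln(1/x_k)\quad(k\ge0),\qquad f\le k-\tfrac12+2x_k\quad(x_k\le\tfrac12).
\]
This gives (iv). It also gives $|f-k_0|\le2$ for $k_0=\max\{k:x_k\ge\frac12\}$. Since $x_k\le2^{k_0-k}$ and $1-x_k\le2^{k-k_0}$, (iii) follows.
\end{proof}

\paragraph{The noise.} Let $z_k(pt)$ be the fraction of counters with $X_c(t)\ge k$. Let $\xi_k(t)\in[0,p]$ be the increase of this fraction under the uncorrected update $\CU(X(t),h_{t+1})$, and put $\Xi_k(pt)=\sum_{u<t}\xi_k(u)$. We extend $z_k$ and $\Xi_k$ to real times by linear interpolation. Their increments agree except at a correction, which affects only the level $k=X_{\min}(t)+g+1$ in \LB{} and only the level $k=X_{\max}(t)-g+1$ in \UB.

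The uncorrected update increments a given counter of value $k$ with probability $pQ(z_k)$, where $Q(z)=\prod_{i=1}^{d-1}\frac{(mz-i)^+}{m-i}$. The $i$th factor lies in $[z-i/m,z]$. Therefore, with all fractions evaluated at time $pt$,
\begin{equation}\label{e:Q}
z^{d-1}-\frac{d^2}m\le Q(z)\le z^{d-1},\qquad\E[\xi_k(t)\mid h_1,\dots,h_t]=p\,Q(z_{k-1})(z_{k-1}-z_k).
\end{equation}
Set $J=\lceil200\ln m\rceil$ and $\sigma=4d\sqrt{\ln m/m}$. Let $\mathcal E$ be the event that $G(t)<J$ for all $t\le m^3$ and that, for all $k\ge1$ and $0\le s_1\le s_2\le pm^3$,
\begin{equation}\label{e:noise}
\Big|\Xi_k(s_2)-\Xi_k(s_1)-\int_{s_1}^{s_2}H(z_{k-1},z_k)\,ds\Big|\le\sigma(1+s_2-s_1).
\end{equation}

\begin{lemma}\label{lem:noise}
For each of the three processes, $\Pr(\mathcal E)\ge1-m^{-5}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gap}, the gap condition fails with probability at most $15m^{14}(8/9)^J\le15m^{-9}$. If $d^2>m$, then $\sigma>1$ and~\eqref{e:noise} is trivial, so assume $d^2\le m$.

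By the Azuma--Hoeffding inequality, a sum of $u$ consecutive terms $\xi_k(t)$ differs from the sum of their conditional means by more than $\sqrt{2p\ln m}\,(1+pu)$ with probability at most $2m^{-16}$. Here we used $(1+pu)^2\ge4pu$. Only levels $k\le m^3$ matter, so there are at most $m^9$ such sums.

Replacing $Q(z)$ by $z^{d-1}$ costs $d^2/m$ per unit of time. Replacing the sum by the integral costs $(d+1)p$ per unit of time, and rounding the endpoints costs $2p$. Finally, $\sqrt{2p\ln m}+d^2/m+(d+1)p\le\sigma$ and $15m^{-9}+2m^{-7}\le m^{-5}$.
\end{proof}

\paragraph{The barrier.} For $\mu\in(0,1/50]$ and $\theta\in(0,1.1]\setminus\{1\}$, define
\[
\eta=|\theta-1|,\quad\kappa=\frac{\mu\theta}{60d},\quad\delta=\frac{\mu\theta^2\eta}{2000d^3},\quad R=2\ln\frac8\delta,\quad\tilde f(s)=f(\theta s),\quad w_k(s)=\delta e^{-\mu|k-\tilde f(s)|}.
\]
Let $D_k(s)=x_k(\theta s)-z_k(s)$ if $\theta<1$, and $D_k(s)=z_k(s)-x_k(\theta s)$ if $\theta>1$. We consider three settings, each with a time $t_0$.
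\begin{itemize}
\item For \CMSCU, any $\theta$ as above is allowed, and $t_0=\infty$.
\item For \LB, we take $\theta<1$, and $t_0$ is the first $t$ with $X_{\min}(t)+g<\tilde f(pt)+R$.
\item For \UB, we take $\theta>1$, and $t_0$ is the first $t$ with $X_{\max}(t)-g+1>\tilde f(pt)-R$.
\end{itemize}

\begin{lemma}\label{lem:barrier}
Suppose that $\kappa\delta e^{-2\mu J}>\sigma$. On $\mathcal E$, we have $D_k(s)<w_k(s)$ for all $k$ and all $s\le p\min(t_0,m^3)$.
\end{lemma}

\begin{proof}
The inequality holds at $s=0$. It holds throughout for $k\le0$, and for all large $k$ by Lemma~\ref{lem:front}(iii). If the lemma fails, there is thus a first time $s_2$ at which $D_k=w_k$ for some $k\ge1$. Let $s_1<s_2$ be the last earlier time with $D_k=(1-\kappa)w_k$. On $[s_1,s_2]$ we have
\begin{equation}\label{e:touch}
D_k\ge(1-\kappa)w_k>w_k/2,\qquad D_j\le w_j\ \text{ for all }j.
\end{equation}

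\emph{Step 1: the position of $k$ during $[s_1,s_2]$.} For $u\ge R$ we have $4\cdot2^{-u}\le\frac\delta2e^{-\mu u}$. Also $R\le\ln m$, because $\delta>\sigma\ge8/\sqrt m$. On $\mathcal E$, the gap condition shows that $z_j(s)>0$ implies $z_{j-J}(s)=1$.

Let $\theta<1$. Lemma~\ref{lem:front}(iii) and~\eqref{e:touch} force $k<\tilde f+R$. For $j=\lfloor\tilde f-3\rfloor$ they give $z_j\ge\frac12-\delta>0$, so $z_{j-J}=1$. As $D_k>0$, we get $k>j-J$. If $\theta>1$, we find in the same way that $k>\tilde f-R$, and that $z_j<1$ for $j=\lceil\tilde f+3\rceil$. Then $z_{j+J}=0$ and $k<j+J$.

In both cases $|k-\tilde f|\le2J$, so $\kappa w_k>\sigma$. Moreover, $\tilde f$ grows by less than $1$ per step, so the definition of $t_0$ shows that no correction affects level $k$ during $[s_1,s_2]$. Hence~\eqref{e:noise} holds on this interval with $z_k$ in place of $\Xi_k$.

\emph{Step 2: the drift.} Write $a=x_{k-1}(\theta s)$, $b=x_k(\theta s)$, $r=a^{d-1}$ and $w=w_k$. The drift of $D_k-w_k$ is, for almost every $s$,
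\[
\Lambda=\pm\big(\theta H(a,b)-H(z_{k-1},z_k)\big)-w',
\]
with the upper sign for $\theta<1$ and the lower sign for $\theta>1$. We show that $\Lambda\le-3\kappa w$ on $[s_1,s_2]$.

Put $\Delta=w_{k-1}-(1-\kappa)w$. Since $\kappa\le\mu/100$, we have $|\Delta|\le2\mu w$. We use~\eqref{e:touch} and $z_{k-1}\ge z_k$. If $\theta<1$, they give $H(z_{k-1},z_k)\ge r_*(a-b-\Delta)$ with $r_*=((a-w_{k-1})^+)^{d-1}$. If $\theta>1$, they give $H(z_{k-1},z_k)\le r_*(a-b+\Delta)$ with $r_*=\min(1,a+w_{k-1})^{d-1}$. In both cases,
\[
\Lambda\le-\eta H(a,b)+|r-r_*|(a-b+2\mu w)+r\Delta-w'.
\]
We have $|r-r_*|\le2dw$, so $2\mu w|r-r_*|\le4d\mu\delta w\le\kappa w$. If $a\le\kappa/(2d)$, then also $|r-r_*|(a-b)\le\kappa w$. Otherwise $dw_{k-1}/a\le2d^2\delta/\kappa\le\eta/4$, so $|r-r_*|\le(e^{\eta/4}-1)r\le\eta r/2$. Therefore
\begin{equation}\label{e:Lambda}
\Lambda\le-\tfrac\eta2H(a,b)+2\kappa w+(r\Delta-w').
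\end{equation}
We distinguish three cases, using Lemma~\ref{lem:front} in each.
\begin{enumerate}
\item $r\le\theta/(8d)$. Then $b\le r\le\frac18$, so $k>\tilde f$ and $w'\ge\mu\theta w/(2d)$. Hence $r\Delta-w'\le-\mu\theta w/(4d)=-15\kappa w$.
\item $r\ge0.99$ and $b\ge\frac78$. Then $k<\tilde f$, so $\Delta=(e^{-\mu}-1+\kappa)w\le-0.98\mu w$. Also $-w'\le\frac56\theta\mu w\le0.92\mu w$. Hence $r\Delta-w'\le-0.05\mu w\le-5\kappa w$.
\item Neither holds. If $r\ge0.99$, then $b<\frac78$ and $H(a,b)\ge0.1$. If $r<0.99$, then $b\le ar$ gives $H(a,b)\ge r^2(1-r)\ge\theta^2/(6400d^2)$. Either way $\frac\eta2H(a,b)\ge\delta\ge w$, while $r\Delta-w'\le3\mu w$.
\end{enumerate}
In every case~\eqref{e:Lambda} yields $\Lambda\le-3\kappa w$.

\emph{Step 3: conclusion.} By Steps 1 and 2, $(D_k-w_k)(s_1)<-\sigma$ and $\Lambda<-\sigma$ on $[s_1,s_2]$. Then~\eqref{e:noise} gives $(D_k-w_k)(s_2)<0$, a contradiction.
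\end{proof}

\section{Proof of Theorem~\ref{th:fluid}}\label{app:fluid}

\paragraph{Streams of length at most $m^3$.} Let $s=pT$. Take $\mu=1/J$ and $\theta=1\pm\eta$ with $\eta=C_0\eta_m$. If $\eta>0.1$, Property~1 is trivial, because $\E[e^*(T)]$ and $F(s)$ both lie in $[0,s]$. Otherwise $\kappa\delta e^{-2\mu J}=\Theta(\eta/(d^4J^2))$, which exceeds $\sigma$ if the absolute constant $C_0$ is large enough.

We have $\sum_kw_k\le3\delta/\mu\le\eta/d$. Lemma~\ref{lem:barrier}, applied with both values of $\theta$, therefore gives on $\mathcal E$
\[
F((1-\eta)s)-\eta\le\sum_{k\ge1}z_k(s)^d\le F((1+\eta)s)+\eta .
\]
Next, $\E[e^*(T)\mid Y(T)]=\sum_{k\ge1}z_kQ(z_k)$. On $\mathcal E$, fewer than $J$ levels have $0<z_k<1$, so by~\eqref{e:Q} this sum is within $Jd^2/m=\mathcal O(\eta_m)$ of $\sum_{k\ge1}z_k^d$. The complement of $\mathcal E$ contributes at most $m^{-2}$ to the expectation. Since $0\le F'\le1$, Property~1 holds for $T\le m^3$.

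\paragraph{Longer streams.} Put $V_m=\rho(m,d)/p$. The previous paragraph and Theorem~\ref{th:conv} give, for every $m>d$,
\begin{equation}\label{e:lin}
|F(s)-V_ms|=\mathcal O\big(\eta_m(1+s)+\ln m\big),\qquad0\le s\le m^2.
\end{equation}
For $m\le m'\le m^2$, apply~\eqref{e:lin} to both $m$ and $m'$ at $s=m^2$. This gives $|V_m-V_{m'}|=\mathcal O(\eta_m)$. As $\sum_{j\ge0}\eta_{m^{2^j}}=\mathcal O(\eta_m)$, the sequence $V_m$ has a limit $v_d$, and $|V_m-v_d|=\mathcal O(\eta_m)$.

Using~\eqref{e:lin} with $\lceil s\rceil$ counters, and $\eta_{m'}=\mathcal O(\eta_m)$ for $m'\ge m$, we get
\begin{equation}\label{e:long}
|F(s)/s-v_d|=\mathcal O(\eta_m),\qquad s\ge m^2.
\end{equation}
Thus $F(s)/s\to v_d$. We have $v_d\ge1/d$ because $\rho\ge1/m$, and $v_d\le5/6$ by Lemma~\ref{lem:front}(ii). This proves Property~2. For $T>m^3$, Property~1 follows from~\eqref{e:long} and $\E[e^*(T)]=V_mpT+\mathcal O(\ln m)$.

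For later use, apply~\eqref{e:lin} with $\lceil s^3\rceil+d+1$ counters. For fixed $d$ this gives
\begin{equation}\label{e:log}
|f(s)-v_ds|=\mathcal O(\ln(2+s)),\qquad s\ge0.
\end{equation}

\paragraph{The algorithm.} Let $\varepsilon'=\varepsilon/(20d)$ and $M=\lceil(d/\varepsilon)^C\rceil$. Choose the absolute constant $C$ so that, for all $m\ge M$, the factors $\mathcal O(\eta_m)$ in Properties~1 and~2 and in~\eqref{e:long} are at most $\varepsilon'^2$.

Suppose first that $m<M$. Let $T_0=\min\{T,\lceil1000\,m\ln m/\varepsilon\rceil\}$. By Theorem~\ref{th:conv}, replacing $T$ by $T_0$ changes the expected average error by at most $\varepsilon/(4m)$, and some explicit $g=\mathcal O(\ln(m/\varepsilon))$ gives $U_g(T_0)-\ell_g(T_0)\le\varepsilon/(2m)$. We output
\[
\Big[\ell_g(T_0)-\frac\varepsilon{4m},\;U_g(T_0)+\frac\varepsilon{4m}\Big].
\]
Since $\binom{m+g-d}g\le m^g$, Theorem~\ref{th:BM} bounds the cost by $\exp(\mathcal O(\ln^2(d/\varepsilon)))$.

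Suppose next that $m\ge M$ and $s=pT\le\varepsilon'$. Let $N_a$ and $N_b$ count the selections of two counters of $h_*$. Then $\E[e^*(T)]\le\E[N_aN_b]\le s^2$, and we output $[0,\varepsilon'p]$.

Suppose finally that $m\ge M$ and $s>\varepsilon'$, possibly $s=\infty$. Let $S=\min(s,M^2)$. By Properties~1 and~2 and by~\eqref{e:long}, the target is within $3\varepsilon'p$ of $pF(S)/S$. Computing $F(S)$ within $\varepsilon'^2$ thus gives an interval of length $8\varepsilon'p\le\varepsilon/m$.

By Lemma~\ref{lem:front}, it is enough to solve the first $K=\mathcal O(S+\ln(1/\varepsilon'))$ equations of~\eqref{e:ode}, which form a closed system. On the complex polydisc $|x_k|\le1+1/d$, its vector field is bounded by $9$ and is $\mathcal O(d)$-Lipschitz in the maximum norm. A solution that starts within $1/(2d)$ of $[0,1]^K$ is therefore analytic and bounded on a time disc of radius $1/(20d)$. Taylor steps of degree $N$ and length at most $1/(40d)$ then have local error $\mathcal O(2^{-N})$ and global error $e^{\mathcal O(d(S+1))}2^{-N}$. So $N=\mathcal O(d(S+1)+\ln(K/\varepsilon'))$ suffices. The Taylor coefficients are obtained recursively from~\eqref{e:ode} by multiplying truncated power series. The total cost is polynomial in $d$, $S$, $K$ and $N$, hence in $d/\varepsilon$. \qed

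\section{Proof of Theorem~\ref{th:cap}}\label{app:cap}

Here $d$ is fixed, $v=v_d$, and $\rho/p\to v$. We use Lemma~\ref{lem:barrier} with $\mu=1/2000$ and a fixed $\theta$, so that $\kappa$, $\delta$ and $R$ are constants. Its hypothesis holds for large $m$, since $e^{-2\mu J}=\Theta(m^{-1/5})$. Implied constants may depend on all fixed parameters. Let $t^*=\lfloor(\ln m)^2/p\rfloor$. By~\eqref{e:log},
\begin{equation}\label{e:frontlin}
\tilde f(pt)=\theta vpt+\mathcal O(\ln\ln m),\qquad t\le t^*.
\end{equation}

\paragraph{Upper estimate for \LB.} As $\ell_g(\infty)\le\rho$, it suffices to prove $\limsup\ell_g(\infty)/p\le\psi(\gamma)$ for $\gamma<\infty$. Fix $u\in(0,1)$, put $I(u)=1-u+u\ln u$, and fix $0<\tau<1/I(u)$. Let $N_c$ count the selections of counter $c$ in a block of $n=\lceil\tau\ln m/p\rceil$ steps. During this block, $X_{\min}$ grows by at most $g+\min_cN_c$.

By Stirling's formula, $\Pr(N_c\le u\tau\ln m)\ge m^{-\tau I(u)-o(1)}$, so the expected number of counters with this property tends to infinity. Given $N_a=j$, the count $N_b$ is a sum of independent binomials with parameters $(j,\frac{d-1}{m-1})$ and $(n-j,\frac d{m-1})$, which is stochastically decreasing in $j$. The events are thus pairwise nonpositively correlated. By Chebyshev's inequality, one of them occurs with probability $1-o(1)$.

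Since $\min_cN_c\le np$ always, $\E[\min_cN_c]\le(u+o(1))np$. Hence $\limsup\ell_g(\infty)/p\le\gamma/\tau+u$. Let $\tau\uparrow1/I(u)$ and take $u=e^{-1/\gamma}$, for which $\gamma I(u)+u=\psi(\gamma)$. If $\gamma=0$, let $u\downarrow0$ instead.

\paragraph{Lower estimate for \LB.} The case $\gamma=0$ is trivial, and $\gamma=\infty$ reduces to finite $\gamma$ by monotonicity in $g$. Fix $\theta\in(0,1)$ with $\theta v<\psi(\gamma)$. As $\psi(1/\lambda)=(1-e^{-\lambda})/\lambda$, there are $\lambda>1/\gamma$ and $\zeta>0$ with
\begin{equation}\label{e:lam}
(1-\zeta)(1-e^{-\lambda})\ge\lambda\theta v.
\end{equation}
On $\mathcal E$ and for $t<\min(t_0,t^*)$, Lemmas~\ref{lem:front}(iii) and~\ref{lem:barrier} give $z_k\ge1-5e^{-\mu(\tilde f-k)}$ for $k\le\tilde f$. At these times, no increment of a counter below $\tilde f$ is cancelled. By~\eqref{e:Q} and~\eqref{e:frontlin}, there is a deterministic $0\le b=\mathcal O(\ln\ln m)$ for which the following holds at these times: every counter with $X_c(t)\le\theta vpt-b$ is incremented at the next step with conditional probability at least $(1-\zeta)p$. Let $t_1$ be the first time at which this property fails, or $t^*$ if that is earlier. It is a stopping time, and $t_1\ge\min(t_0,t^*)$ on $\mathcal E$.

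Put $L_c(t)=\exp(\lambda(\theta vpt-b-X_c(t)))$, and let $t<t_1$. If $L_c(t)\ge1$, then by~\eqref{e:lam} the conditional mean of $L_c(t+1)$ is at most
\[
L_c(t)\,e^{\lambda\theta vp}\big(1-(1-\zeta)p(1-e^{-\lambda})\big)\le L_c(t).
\]
If $L_c(t)<1$, then $L_c(t+1)\le L_c(t)+2\lambda p$ for large $m$. So $L_c(t)+2\lambda p(t^*-t)$, stopped at $t_1$, is a nonnegative supermartingale with initial value $\mathcal O(\ln^2m)$.

On $\mathcal E\cap\{t_0\le t^*\}$, the definition of $t_0$ and~\eqref{e:frontlin} give a counter with $L_c(t_0)\ge m^{\lambda\gamma-o(1)}$. By the maximal inequality and a union bound, this has probability at most $m^{1-\lambda\gamma+o(1)}=o(1)$. Thus $t_0>t^*$ with probability $1-o(1)$, and in that case $X_{\min}(t^*)\ge\theta vpt^*-\mathcal O(\ln m)$. Lemma~\ref{lem:speed} gives $\liminf\ell_g(\infty)/p\ge\theta v$. Letting $\theta\uparrow\min\{1,\psi(\gamma)/v\}$ proves Property~1.

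\paragraph{\UB{} above the threshold.} Fix $\theta\in(1,1.1]$. By~\eqref{e:Q} and $e^u\le1+2u$ on $[0,1]$, the process $\exp\sum_{u<t}\big(\xi_k(u)/p-2z_{k-1}(pu)^d\big)$ is a supermartingale. We apply the maximal inequality at height $m^5$ to each $k\le t^*$. With probability at least $1-m^{-3}$,
\begin{equation}\label{e:tip}
\Xi_k(s)\le2\int_0^sz_{k-1}(u)^d\,du+6p\ln m\qquad\text{for all }k\ge1,\ s\le pt^*.
\end{equation}
Assume~\eqref{e:tip} and $\mathcal E$. We claim that there are constants $0\le c_i=i+\mathcal O(1)$ such that, for all $i\ge0$, all $k$ and all $s\le p\min(t_0,t^*)$,
\begin{equation}\label{e:layer}
z_k(s)\le\exp\big(-\mu d^i(k-\tilde f(s)-c_i)\big)+7p\ln m.
\end{equation}
This is trivial for $k\le\tilde f(s)$. For $i=0$ it follows from Lemmas~\ref{lem:front}(iii) and~\ref{lem:barrier}, with $c_0=(\ln5)/\mu$. A level $k>\tilde f(s)$ has not been affected by any correction, so $z_k(s)=\Xi_k(s)$. Insert~\eqref{e:layer} into~\eqref{e:tip} and use $\tilde f(s)-\tilde f(u)\ge(s-u)/(2d)$. This gives
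\[
z_k(s)\le\frac{2^{d+2}}\mu\exp\big(-\mu d^{i+1}(k-1-\tilde f(s)-c_i)\big)+2^{d+1}(\ln m)^2(7p\ln m)^d+6p\ln m.
\]
The middle term is at most $p\ln m$ for large $m$, independently of $i$. So~\eqref{e:layer} holds for $i+1$ with $c_{i+1}=c_i+1+\ln(2^{d+2}/\mu)/(\mu d^{i+1})$, and the claim follows.

Take $i=\lceil\log_d(\ln m/\mu)\rceil$. At each time $t\le\min(t_0,t^*)$, at most $L=8d\ln m$ counters have value at least $K(t)=\lceil\tilde f(pt)+c_i+1\rceil$.

Call a step \emph{rare} if, just before it, at most $L$ counters are as large as the smallest selected one. Given the past, a step is rare with probability at most $(L/m)^2$. So three rare steps occur before time $t^*$ with probability at most $(t^*L^2/m^2)^3=m^{-3+o(1)}$. Reaching $X_{\max}(t)\ge K(t)+3$ requires three rare steps. Hence, with probability $1-m^{-3+o(1)}$,
\[
X_{\max}(t)\le\tilde f(pt)+\log_d\ln m+\mathcal O(1)\qquad\text{for all }t\le\min(t_0,t^*).
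\]
If $g-\log_d\ln m\to+\infty$, this excludes $t_0\le t^*$ for large $m$. As $X_{\max}(t^*)\le t^*$ always, \eqref{e:frontlin} gives $\E[X_{\max}(t^*)]\le(\theta v+o(1))pt^*$. By Lemma~\ref{lem:speed}, $\rho\le U_g(\infty)\le(\theta v+o(1))p$. Now let $\theta\downarrow1$.

\paragraph{\UB{} below the threshold.} Suppose that $d^g=o(\ln m)$, and fix $\tau\in(0,1)$. Set $a_0=1$ and $a_k=\tau2^{-k}a_{k-1}^d/(8d)$. Then $\ln(1/a_k)=\mathcal O(d^k)$, so $a_{g+1}=m^{-o(1)}$. Run the uncapped process $Y$ in phases $k=1,\dots,g+1$ of lengths $\lceil\tau2^{-k}/p\rceil$.

Suppose that $z_{k-1}\ge a_{k-1}$ when phase $k$ starts. While $z_k<a_k$, each step increases $z_k$ with conditional probability at least $Q(z_{k-1})(z_{k-1}-z_k)\ge a_{k-1}^d/4$, by~\eqref{e:Q} and $\xi_k\le p$. Over the phase, these lower bounds add up to at least $2ma_k$. By a Chernoff bound, $z_k\ge a_k$ at the end of the phase, except with probability $e^{-ma_k/4}$.

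The phases end at a time $t\le\tau/p+g+1$. With probability $1-o(1)$ we have $Y_{\max}(t)\ge g+1$, and then $Y^{\rm ub}_{\min}(t)\ge Y^{\rm ub}_{\max}(t)-g\ge1$. Lemma~\ref{lem:speed} gives $\liminf U_g(\infty)/p\ge1/\tau$. Since $\tau$ is arbitrary, Property~2 follows.

\paragraph{The two bounds together.} Properties~1 and~2 apply along any subsequence on which $g/\ln m$ converges in $[0,\infty]$. With $U_g(\infty)\ge\rho$, they give the first claim of Property~3. They also show that a bounded ratio forces $g\ge g_0=\lceil c\ln m\rceil$ for some $c>0$ and all large $m$. Then $\binom{m+g-d}g\ge((m-d)/g_0)^{g_0}=m^{\Omega(\ln m)}$. \qed

\end{document}
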